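\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\bigO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\U}{\mathrm U}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\npure}{n_{\mathrm{pure}}}
\newcommand{\nmix}{n_{\mathrm{mix}}}
\newcommand{\npop}{n_{\mathrm{pop}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}
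\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Scr}{Scr}

\title{Pure copies from mixed populations:\\ a quadratic reduction for classical shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much harder is it to build a classical shadow of a mixed state, or of the average of independent non-identical states, than of a pure state? We show that with joint measurements and at fixed accuracy, it is at most quadratically harder, for every class of bounded observables and in every dimension. The reason is that such inputs can be \emph{unmixed}. From $\bigO(m^2)$ qudits in an arbitrary unknown product state, one channel produces, to any fixed trace distance, $m$ identical copies of a random pure qudit state whose mean is the average input. In large dimension this cost is optimal. The reduction is also optimal: for some classes of observables, non-identical inputs require quadratically more samples than identical ones.

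We prove three further results. If the average input has effective rank $R$, the cost falls to $\bigO(m(R+\log m))$. For $n$ identical inputs, unmixing into blocks of mean size $o(\sqrt n)$ wastes only a vanishing fraction of the qudits. Finally, in every norm dominated by the trace norm, learning a mixed state to fixed accuracy takes at most quadratically more copies than learning a pure state. The reductions lose a constant factor in accuracy.
\end{abstract}

\section{Introduction}
How many copies of an unknown state $\rho\in\C^{d\times d}$ must be measured to predict $\tr(O\rho)$, when the observable $O$ is named only afterwards? This is the \emph{classical shadows} task \cite{HKP20}. As elsewhere in state learning, its joint measurement protocols have arrived in two stages. Pure states came first, since their copies lie in the symmetric subspace. Mixed states came later and needed new measurements.

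Consider observables with $\|O\|_\infty\le1$ and $\tr(O^2)\le B$, at fixed accuracy. For pure states, $\bigO(\sqrt B)$ copies suffice \cite{GPS24}. Grier, Liu and Mahajan \cite{GLM24} obtained $\bigO(\sqrt{rB})$ for rank $r$. This was improved to $\bigO(\min\{\sqrt{rB},B^{2/3}\})$ \cite{PSW25,PSTW25}, which is tight \cite{Sve26}. The method of \cite{GLM24} is suggestive. It makes the input symmetric within each row of a Young diagram, and then runs the pure-state measurement row by row. It even solves a \emph{population} task, in which the input qudits differ and the target is their average. But a symmetric row need not be a mixture of states $\proj\psi^{\otimes m}$, so the analysis is tied to one estimator and one class of observables.

The random purification channel \cite{TWZ25} does produce copies of a pure state, and it reduces mixed-state tomography to pure-state tomography \cite{PSTW25}. Its output lives in $\C^d\otimes\C^r$, however, so it calls for a pure-state protocol for the observables $O\otimes I_r$. That problem is exactly as hard as the rank-$r$ problem we began with. A pure-state protocol for the original observables is of no use to it.

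Can every pure-state protocol be made to work for mixed and non-identical inputs? Classically this is trivial: take one sample at random and copy it $m$ times. Our main result is a quantum version of this operation. A \emph{population} is a product state $\rho_1\otimes\dots\otimes\rho_n$ of qudits, with average $\bar\rho=\frac1n\sum_i\rho_i$. The \emph{Scrooge ensemble} $\Scr(\rho)$ \cite{JRW94,GLTZ06} is the law of $g/\|g\|$ when the complex Gaussian law $g\sim\cN(0,\rho)$ is reweighted by $\|g\|^2$. It is a distribution on pure states of $\C^d$ with mean $\rho$. If $\rho$ has eigenvalues $\alpha_i$, its \emph{effective rank} at scale $s\ge1$ is
\[
r_s(\rho)=\sum_i\min\{1,s\alpha_i\}\le\min\{s,\rank\rho\}.
\]

\begin{theorem}[Unmixing]\label{thm:unmix}
Let $1\le R\le m$ and $0<\delta<1$. For some $n=\bigO\big(m(R+\log m)\,\delta^{-2}\log^4(2/\delta)\big)$, there is a channel that maps every population of size $n$ with $r_m(\bar\rho)\le R$ to within trace distance $\delta$ of
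\[
\E_{\psi\sim\Scr(\bar\rho)}\proj\psi^{\otimes m}.
\]
In particular, taking $R=m$, $\bigO(m^2)$ qudits suffice for fixed $\delta$, with no promise on $\bar\rho$.

Conversely, let $d\ge2\max\{m,r\}$. Suppose a channel maps $\rho^{\otimes n}$, for every $\rho$ of rank $r$, to within trace distance $1/4$ of some mixture $\E\proj\psi^{\otimes m}$ with $\E\proj\psi=\rho$. Then $n=\Omega(m\min\{m,r\})$.
\end{theorem}

For a class $\cC$ of observables of norm at most $1$, write $\npure$, $\nmix$ and $\npop$ for the sample complexity of classical shadows on copies of a pure state, on copies of any state, and on populations (Definition~\ref{def:tasks}). The notation $\bigO_\eps$ hides a factor polynomial in $1/\eps$ and independent of $d$ and $\cC$.

\begin{theorem}[Classical shadows]\label{thm:shadows}
For every class $\cC$, if $m=\npure(\cC,\eps)$, then
\[
\nmix(\cC,4\eps)\le\npop(\cC,4\eps)=\bigO_\eps(m^2).
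\]
Under the promise $r_m(\bar\rho)\le R$, the bound is $\bigO_\eps(m(R+\log m))$. Conversely, for every $M$ there is a class $\cC_M$ with $\npure(\cC_M,\eps)\le\nmix(\cC_M,\eps)=\bigO_\eps(\sqrt M)$ for all $\eps$, but $\npop(\cC_M,3/4)>M$.
\end{theorem}

The promise tolerates small perturbations, a property asked for in \cite{GLM24}: if $r$ eigenvalues carry all but $\eta$ of the mass, then $r_m\le r+\eta m$. The converse shows that non-identical inputs can carry a polynomial price. No such price appears in state certification \cite{DFMO25} or in the standard single-copy shadow bounds \cite{Zam26}.

One may also ask for estimates that are accurate for all $O\in\cC$ at once. This is tomography in the seminorm $\|X\|_\cC=\sup_{O\in\cC}|\tr(OX)|$, and every seminorm on Hermitian matrices that is dominated by the trace norm has this form. We mark these sample complexities with a star.

\begin{theorem}[Learning in any norm]\label{thm:norm}
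There is an absolute constant $C$ such that for every class $\cC$, if $m=\npure^*(\cC,\eps)$, then $\nmix^*(\cC,C\eps)=\bigO_\eps(m^2)$. Under the promise $r_m(\rho)\le R$, the bound is $\bigO_\eps(m(R+\log m))$.
\end{theorem}

In trace norm, pure states need $\Theta(d)$ copies and mixed states need $\Theta(d^2)$ \cite{Hay98,HHJ17,OW16}. So Theorem~\ref{thm:norm} is tight, and no other such norm has a larger gap. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|r|c|c|c|}\hline
 & Pure & Mixed & Population\\\hline
Any class (Thm.~\ref{thm:shadows}) & $m$ & $\bigO(m^2)$ & $\bigO(m^2)$\\\hline
The class $\cC_M$ (Thm.~\ref{thm:shadows}) & $\Theta(\sqrt M)$ & $\Theta(\sqrt M)$ & $\Theta(M)$\\\hline
Any norm $\|\cdot\|_\cC$ (Thm.~\ref{thm:norm}, Sec.~\ref{sec:norm}) & $m$ & $\bigO(m^2)$ & $\bigO(m^4)$\\\hline
\end{tabular}
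\caption{Sample complexity with joint measurements at small fixed accuracy. The general reductions lose a constant factor in accuracy. The second row combines both parts of Theorem~\ref{thm:shadows}.}
\label{tab}
\end{table}

Several earlier results also produce near-identical copies. Purity amplification \cite{CEM99,LTHC26} distills a chosen eigenvector, at a cost governed by a spectral gap. The disentangler of Jeronimo and Wu \cite{JW24} maps two unentangled registers close to a mixture of states $\proj\psi^{\otimes m}$ in any dimension, but is only guaranteed to preserve inputs that are already copies of a pure state. The de Finetti reduction of \cite{FKMO24} removes the assumption of independence, but starts from an algorithm that already handles mixed states.

\subsection{Proof overview and technical contributions}
\paragraph{Pure Blocks}
It is best to let the number of copies be random. A \emph{block} $\gamma_s(\rho)$ is generated as follows: draw $g\sim\cN(0,\rho)$, draw $N\sim\Poi(s\|g\|^2)$, and output the number $N$ together with $N$ copies of $\psi=g/\|g\|$. Then $\E[N\proj\psi]=s\rho$, and reweighting by $N/s$ gives $\psi$ the law $\Scr(\rho)$. All our reductions follow from the next theorem.

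\begin{theorem}\label{thm:blocks}
Let $s,R\ge1$, let $K\ge1$ be an integer, and let $0<\delta<1$. In each of the following cases, there is a channel that maps every $n$-qudit input of the stated form with $r_s(\bar\rho)\le R$ to within trace distance $\delta$ of $\gamma_s(\bar\rho)^{\otimes K}$.
\begin{enumerate}
\item[(a)] The input is $\rho^{\otimes n}$, for some $n=sK+\bigO\big(s(K^{3/4}L^{1/4}+L)\big)$, where $L=R+\log(2sK/\delta)$.
\item[(b)] The input is a population of size $n\ge Cs\big(K^2R/\delta+\log(2s/\delta)\big)$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

We may always take $R=s$. So for $s=o(\sqrt n)$, part (a) places $(1-o(1))n$ qudits, in expectation, into independent pure blocks.

\paragraph{Purifying With Too Small an Ancilla}
The channel applies random purification with an ancilla $\C^k$, measures each ancilla with a POVM built from a Gaussian matrix, and groups the qudits by outcome. If the input is $\rho^{\otimes n}$ with $\rank\rho<k$, it is easy to see that this works, because measuring the ancilla of a purification leaves a pure state. We use $k\approx\sqrt n$, which may be exponentially smaller than the rank. The purification map is still defined, since the Young diagram has only $\bigO(\sqrt n)$ rows. This is the quasi-purification of \cite{PSTW25}, whose output is symmetric but need not consist of copies of any purification. Our contribution is to show that the Gaussian measurement turns it into copies of pure states anyway.

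\paragraph{One Qudit at a Time}
A block is a thermal state of bosons, with characteristic function $e^{-s\ip\zeta{\rho\zeta}}$. We show that appending an input $\rho_i$ multiplies the characteristic function of an output block by $1-x\ip\zeta{\rho_i\zeta}$, where $x\approx s/n$, up to an exponentially small error in trace norm. The proof writes the effect of the new qudit as a sum of commutators and integrates by parts in the Gaussian matrix.

For identical inputs, a Poisson number of these factors averages to exactly the desired exponential. For populations, we replace the factors by exponentials one at a time, as in Lindeberg's proof of the central limit theorem (see \cite{CH71} for the quantum central limit theorem). This needs a dimension-free smoothness bound, which we get by discarding at least half of the qudits. Such a loss mixes in a vacuum input, and second-order terms can be moved onto that input.

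\subsection{Discussion and open problems}
A black-box reduction need not be optimal for a particular class. For $\tr(O^2)\le B$, Theorem~\ref{thm:shadows} gives only $\bigO_\eps(B)$. Theorem~\ref{thm:blocks}(a) does better when the pure-state estimator is unbiased. The estimator of \cite[Corollary~15]{GPS24}, weighted by $N/s$ and averaged over $K$ blocks, has variance $\bigO((B/s^2+1)/K)$. Taking $s$ and $K$ of order $B^{1/3}$ recovers the known rate $B^{2/3}$ at fixed accuracy.

This class shows that the largest exponent relating $\nmix$ to $\npure$ is at least $4/3$, and we show it is at most $2$. We do not determine it. We also leave open whether the square in Theorem~\ref{thm:norm} extends to populations, and we have not optimized the dependence on $\eps$ or $\delta$.

\section{Preliminaries}
Throughout, $0<\eps,\delta<1$ and $C$ is a sufficiently large absolute constant. Inner products are conjugate-linear in the first argument, and $\|\cdot\|_p$ is the Schatten norm. We write $\cN(0,A)$ for the circular complex Gaussian law with $\E\proj g=A$. It satisfies $\E\|g\|^4=(\tr A)^2+\tr(A^2)$. Note that $r_{cs}\le c\,r_s$ for $c\ge1$.

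\begin{definition}[Shadow Tasks]\label{def:tasks}
Let $\cC$ be a set of Hermitian $d\times d$ matrices of norm at most $1$. A protocol is a POVM on $n\ge1$ qudits with finitely many outcomes $y$, together with estimates $\hat o_y\colon\cC\to[-1,1]$. On an input with average $\bar\rho$, its \emph{error} and its \emph{uniform error} are
\[
\sup_{O\in\cC}\E_y|\hat o_y(O)-\tr(O\bar\rho)|\qquad\text{and}\qquad\E_y\sup_{O\in\cC}|\hat o_y(O)-\tr(O\bar\rho)|.
\]
We let $\npure(\cC,\eps)$, $\nmix(\cC,\eps)$ and $\npop(\cC,\eps)$ be the least $n$ for which some protocol has error at most $\eps$ on all $\proj\psi^{\otimes n}$, all $\rho^{\otimes n}$, and all populations, respectively. The starred versions use uniform error.
\end{definition}

By Markov's inequality and the median trick, bounding the error is equivalent to the usual requirement of success probability $2/3$, up to a constant factor in $\eps$ and a factor $\bigO(\log(2/\eps))$ in $n$. The populations of \cite{GLM24} consist of vectors from one unknown orthonormal basis. Our upper bounds allow any product state, and our lower bound holds already in their model.

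\subsection{Representation theory}
We use the following standard facts (see, e.g., \cite{GW09}). Write $\ell(\lambda)$ for the number of rows of $\lambda\vdash n$, and $Q^d_\lambda$ and $P_\lambda$ for the corresponding irreps of $\U(d)$ and $\mathrm S_n$, with $Q^d_\lambda=0$ if $\ell(\lambda)>d$. Then
\[
(\C^d)^{\otimes n}\cong\bigoplus_\lambda Q^d_\lambda\otimes P_\lambda,\qquad
\Sym^n(\C^d\otimes\C^k)\cong\bigoplus_{\ell(\lambda)\le k}Q^d_\lambda\otimes Q^k_\lambda .
\]
\emph{Weak Schur sampling} measures the projectors $\Pi_\lambda$ of the first decomposition. The space $Q^d_\lambda\otimes\C^d$ is the sum of the irreps obtained by adding one box to $\lambda$. On each, the operator $X=\sum_{j\le n}\mathrm{Swap}_{j,n+1}$ acts as the \emph{content} (column minus row) of the new box, which lies in $[-\ell(\lambda),\lambda_1]$. By the branching rule, the restriction of $Q^d_\lambda$ to $\U(d-h)$ contains only irreps with at least $\ell(\lambda)-h$ rows.

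\begin{definition}[Purification Map \cite{TWZ25,PSTW25}]
For an operator $\omega$ on $(\C^d)^{\otimes n}$, define an operator on $\Sym^n(\C^d\otimes\C^k)$ by
\[
\Phi(\omega)=\bigoplus_{\ell(\lambda)\le k}\tr_{P_\lambda}(\Pi_\lambda\omega\Pi_\lambda)\otimes\frac{I}{\dim Q^k_\lambda}.
\]
\end{definition}
The map $\Phi$ is completely positive. If $\omega$ is supported on diagrams with at most $k$ rows, then $\Phi(\omega)$ commutes with $\U(k)$ and
\begin{equation}\label{eq:unique}
\tr\big(\Phi(\omega)(Y\otimes I_k)^{\otimes n}\big)=\tr(\omega Y^{\otimes n})\qquad\text{for all }Y\in\C^{d\times d}.
\end{equation}
It is the only operator on $\Sym^n(\C^d\otimes\C^k)$ with these two properties. This follows from Schur's lemma and the linear independence of the matrix coefficients of inequivalent irreps.

\subsection{Characteristic functions}
For a finite-dimensional Hilbert space $V$, the Fock space is $\mathcal F(V)=\bigoplus_{n\ge0}\Sym^n(V)$. Its creation operators $a^\dagger(u)$ are linear in $u\in V$, and $[a(u),a^\dagger(v)]=\ip uv$. A trace-class operator $W$ on $\mathcal F(V)$ is determined by its normally ordered \emph{characteristic function}
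\[
\chi_W(\xi)=e^{\|\xi\|^2/2}\tr\big(We^{a^\dagger(\xi)-a(\xi)}\big)=\tr\big(We^{a^\dagger(\xi)}e^{-a(\xi)}\big).
\]
We define $\|\chi_W\|_*=\|W\|_1$. Under $\mathcal F(V\oplus V')\cong\mathcal F(V)\otimes\mathcal F(V')$, characteristic functions of tensor products multiply. For a unit vector $\psi$, expanding the exponentials gives
\begin{equation}\label{eq:fock}
\chi_{\proj\psi^{\otimes n}}(\xi)=\sum_j\binom nj\frac{(-|\ip\psi\xi|^2)^j}{j!}.
\end{equation}

Two consequences will be used. First, $\Poi(s\|g\|^2)$ copies of $g/\|g\|$, with $g\sim\cN(0,A)$, have characteristic function $e^{-s\ip\xi{A\xi}}$. Second, let $T\colon V\to V'$ be a contraction. Define \emph{filtering by $T$} to apply to each particle the instrument that keeps it with Kraus operator $T$ and otherwise discards it. This sends $\proj\psi^{\otimes n}$ to a binomial number of copies of $T\psi/\|T\psi\|$. The states $\proj\psi^{\otimes n}$ span the operators on $\Sym^n(V)$, so by \eqref{eq:fock} filtering sends $\chi_W(\xi)$ to $\chi_W(T^\dagger\zeta)$ for each such operator $W$.

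We also need the existence of gauge-covariant Gaussian channels, stated here in normal order.

\begin{fact}[{\cite{GHG15}, \cite[Chapter~12]{Hol19}}]\label{fact:gauss}
Let $T\colon V\to V'$ be linear, and let $A$ satisfy $A\succeq0$ and $A\succeq TT^\dagger-I$. Then $f(\xi)\mapsto e^{-\ip\zeta{A\zeta}}f(T^\dagger\zeta)$ is the action of a channel from $\mathcal F(V)$ to $\mathcal F(V')$. In particular, it does not increase $\|\cdot\|_*$.
\end{fact}

Write $\partial_uf(\xi)$ for the Wirtinger derivative $\frac{\partial}{\partial z}f(\xi+zu)$ at $z=0$.

\begin{lemma}\label{lem:tools}
Let $W$ be an operator on $\bigoplus_{j\le n}\Sym^j(V)$, and let $u\in V$.
\begin{enumerate}
\item[(i)] $\chi_{Wa^\dagger(u)}=\partial_u\chi_W$ and $\chi_{[a^\dagger(u),W]}=-\ip\xi u\chi_W$.
\item[(ii)] If $f$ is a polynomial of degree at most $n$ in each of $\xi$ and $\bar\xi$, then $\|\ip\xi uf\|_*\le2\sqrt{n+1}\,\|u\|\,\|f\|_*$.
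\item[(iii)] If $\sigma\succeq0$, then $\|\ip\xi{\sigma\xi}^2\|_*\le8(\tr\sigma)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the definition and $[e^{-a(\xi)},a^\dagger(u)]=-\ip\xi ue^{-a(\xi)}$. For (ii), $W\mapsto\chi_W$ is an injective map into these polynomials, and it is onto because the dimensions agree. Now use (i) and the fact that $a^\dagger(u)$ has norm at most $\sqrt{n+1}\|u\|$ on at most $n$ particles. For (iii), \eqref{eq:fock} shows that $\frac12|\ip\psi\xi|^4$ is the characteristic function of $\proj\psi^{\otimes2}-2\proj\psi+\proj{\mathrm{vac}}$, which has trace norm $4$. For $g\sim\cN(0,\sigma)$ we have $\ip\xi{\sigma\xi}^2=\frac12\E|\ip g\xi|^4$, and $4\E\|g\|^4\le8(\tr\sigma)^2$.
\end{proof}

\section{Building pure blocks}
\subsection{Algorithm for unmixing}
The algorithm has integer parameters $k,K\ge1$ and a real parameter $x>0$. Put $\beta=\sqrt K+3\sqrt k$. We always assume $x\beta^2\le1$. Let $G\in\C^{k\times K}$ have independent $\cN(0,x)$ entries, and define the cutoff
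\[
\kappa(G)=\min\Big\{1,\ \max\Big\{0,\ \frac{\beta-\|G\|_\infty/\sqrt x}{\sqrt k}\Big\}\Big\}.
\]
On the support of $\kappa$ we have $\|G\|_\infty^2\le x\beta^2\le1$. The standard bound $\Pr[\|G\|_\infty/\sqrt x>\sqrt K+\sqrt k+t]\le e^{-t^2}$ \cite[Section~6.2]{AS17} gives $\Pr[\kappa(G)\ne1]\le e^{-k}$.

\begin{algorithm}[h]
\caption{Unmixing}\label{alg}
\begin{algorithmic}[1]
\State Step 1: Perform weak Schur sampling. Abort if $\ell(\lambda)\ge k$, and otherwise apply $\Phi$.
\State Step 2: Draw $G$, and abort with probability $1-\kappa(G)$.
\State Measure each ancilla $\C^k$ with the POVM $\{G\proj bG^\dagger\}_{b\in[K]}\cup\{I-GG^\dagger\}$.
\State For each $b\in[K]$, return the qudits with outcome $b$ as the $b$-th block.
\end{algorithmic}
\end{algorithm}

The final measurement is the same as filtering by $I\otimes G^\dagger$ and then measuring the label in $\C^K$ of each surviving particle. We study the state just before the labels are measured. Write $\zeta=\sum_b\zeta_b\otimes\ket b\in\C^d\otimes\C^K$, abbreviate $(I\otimes G)\zeta$ to $G\zeta$, and put
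\[
q_A(\zeta)=\sum_{b=1}^K\ip{\zeta_b}{A\zeta_b}.
\]
Let $\Pi^{(i)}$ project the first $i$ qudits onto diagrams with fewer than $k$ rows, and define
\[
\omega_i=\Pi^{(i)}(\rho_1\otimes\dots\otimes\rho_i)\Pi^{(i)},\qquad p_i=\tr\omega_i,\qquad
f_i(\zeta)=\E_G\big[\kappa(G)\,\chi_{\Phi(\omega_i)}(G\zeta)\big].
\]
Thus $f_i$ describes the non-aborting part of the algorithm on the first $i$ inputs, and $f_0$ is a constant in $[1-e^{-k},1]$.

The function $e^{-q_{s\bar\rho}}$ describes $\Poi(s\|g\|^2)$ copies of $g/\|g\|$ for $g\sim\cN(0,\bar\rho\otimes I_K)$. By Poisson splitting, measuring their labels gives exactly $\gamma_s(\bar\rho)^{\otimes K}$. So it suffices to show that the non-aborting part is within $\delta$ of $e^{-q_{s\bar\rho}}$ in $\|\cdot\|_*$. The abort probability is then at most $\delta$, and so is the trace distance of the whole output.

\subsection{Step 1: Purification with few rows}
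We first show that Step 1 rarely aborts. This is an operator form of the usual first-moment bound for longest monotone subsequences.

\begin{lemma}\label{lem:rows}
If $r_s(\bar\rho)\le R$ and $k\ge\max\{2R,\,15\sqrt{nR/s}\}$, then $1-p_n\le e^{-k}$.
\end{lemma}
\begin{proof}
Let $Q$ project onto the eigenvectors of $\bar\rho$ with eigenvalue below $1/s$. Its kernel has dimension $h\le R$, and $\tr(Q\bar\rho)\le R/s$. Put $j=k-h\ge k/2$. For $S\subseteq[n]$, let $\Lambda_S$ be the antisymmetric projector on the qudits in $S$, and let $Z=\sum_{|S|=j}\Lambda_SQ^{\otimes S}$.

We claim that $Z\succeq I-\Pi^{(n)}$. Consider the tensors whose factors lie in the range of $Q$ at a set $F$ of positions and in its kernel elsewhere. On their span, $Z$ acts as the central element $\sum_{S\subseteq F}\Lambda_S$ of the group algebra of permutations of $F$. On the component $\mu\vdash|F|$, this equals $\binom{|F|}j$ times the fraction of standard tableaux of shape $\mu$ with $1,\dots,j$ in the first column. If $\ell(\mu)\ge j$, this number is at least $1$. Indeed, a standard tableau is determined by the top $j$ entries of its first column and the relative order of the other entries. So $Z$ dominates the projector onto the irreps of $\U(d-h)$ with at least $j$ rows, and the branching rule proves the claim.

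Let $A=nQ\bar\rho Q$. Adding the nonnegative terms with repeated indices,
\[
1-p_n\le\sum_{|S|=j}\tr\Big(\Lambda_S\bigotimes_{i\in S}Q\rho_iQ\Big)\le\frac{\tr(\Lambda_{[j]}A^{\otimes j})}{j!}\le\frac{(\tr A)^j}{j!^2}\le\Big(\frac{4e^2nR}{sk^2}\Big)^j\le e^{-2j}\le e^{-k}.\qedhere
\]
\end{proof}

Next we describe how $\Phi$ responds to one more qudit.

\begin{lemma}\label{lem:add}
Let $\omega\succeq0$ on $(\C^d)^{\otimes n}$ have trace at most $1$ and be supported on diagrams with fewer than $k$ rows. Let $v$ be a unit vector, $\Omega=\Phi(\omega)$ and $\Omega'=\Phi(\omega\otimes\proj v)$. There are operators $W_1,\dots,W_k\colon\Sym^{n+1}\to\Sym^n$, with $\|W_c\|_1\le1$, such that for all $u\in\C^d$,
\begin{equation}\label{eq:W}
\sum_cW_c\,a^\dagger(u\otimes c)=\ip vu\,\Omega,\qquad\sum_ca^\dagger(v\otimes c)\,W_c=\Omega'.
\end{equation}
\end{lemma}
\begin{proof}
Here $\Sym^n$ means $\Sym^n(\C^d\otimes\C^k)$. Define $J\colon\Sym^n\otimes\,\C^d\to\Sym^{n+1}\otimes\,\C^k$ by
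\[
J(\varphi\otimes u)=\sum_ca^\dagger(u\otimes c)\varphi\otimes\ket c .
\]
The commutation relations give $J^\dagger J=k+X$, where the swaps in $X$ act on the $\C^d$ factors. Let $\Pi$ project the first factor $\Sym^n$ onto diagrams with fewer than $k$ rows. It commutes with $X$, and $k+X\succeq I$ on its range. Hence $J^+=(k+X)^{-1}\Pi J^\dagger$ is well defined, has norm at most $1$, and satisfies $J^+J=\Pi$. Set
\[
W_c=\Omega\,(I\otimes\bra v)\,J^+\,(I\otimes\ket c).
\]
Then $\|W_c\|_1\le1$. The first identity follows from $J^+J=\Pi$ and $\Omega\Pi=\Omega$.

Let $\tilde\Omega=\sum_ca^\dagger(v\otimes c)W_c=\tr_{\C^k}\big(J(\Omega\otimes\proj v)J^+\big)$. For $U\in\U(k)$, the map $J$ intertwines $U^{\otimes n}\otimes I$ with $U^{\otimes(n+1)}\otimes\bar U$, so $\tilde\Omega$ commutes with $\U(k)$. Write $Y_n=(Y\otimes I_k)^{\otimes n}$. Since $Y_{n+1}a^\dagger(v\otimes c)=a^\dagger(Yv\otimes c)Y_n$, the first identity gives
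\[
\tr(Y_{n+1}\tilde\Omega)=\tr\Big(Y_n\sum_cW_c\,a^\dagger(Yv\otimes c)\Big)=\ip v{Yv}\tr(\omega Y^{\otimes n}).
\]
The operator $\omega\otimes\proj v$ is supported on diagrams with at most $k$ rows, so $\tilde\Omega=\Omega'$ by the uniqueness in \eqref{eq:unique}.
\end{proof}

\subsection{Step 2: Gaussian measurement}
Averaging over $G$ turns Lemma~\ref{lem:add} into a scalar recursion.

\begin{lemma}\label{lem:recursion}
For $i\ge1$, we have $f_i=(1-xq_{\rho_i})f_{i-1}+\eta_i$, where $\|\eta_i\|_*\le iKe^{-k}+p_{i-1}-p_i$.
\end{lemma}
\begin{proof}
Since $\Pi^{(i)}\preceq\Pi^{(i-1)}\otimes I$, the operator $\Phi(\omega_i)$ is obtained from $\Omega'=\Phi(\omega_{i-1}\otimes\rho_i)$ by deleting the summands with exactly $k$ rows. These are positive, with total trace $p_{i-1}-p_i$. It therefore suffices to prove the recursion with $\Omega'$ in place of $\Phi(\omega_i)$ and with error $iKe^{-k}$. By linearity and convexity we may assume $\rho_i=\proj v$.

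Apply Lemma~\ref{lem:add} to $\omega_{i-1}$, and put $w_c=\chi_{W_c}$. By \eqref{eq:W}, $\Omega'-\Omega=\sum_c[a^\dagger(v\otimes c),W_c]$. So Lemma~\ref{lem:tools}(i) gives
\[
\chi_{\Omega'}(G\zeta)-\chi_\Omega(G\zeta)=-\sum_{b,c}\overline{G_{cb}}\,\ip{\zeta_b}v\,w_c(G\zeta).
\]
The same lemma and the first identity in \eqref{eq:W} give
\[
\sum_c\frac{\partial}{\partial G_{cb}}w_c(G\zeta)=\sum_c(\partial_{\zeta_b\otimes c}w_c)(G\zeta)=\ip v{\zeta_b}\,\chi_\Omega(G\zeta).
\]
Gaussian integration by parts states that $\E[\overline{G_{cb}}F]=x\,\E[\partial F/\partial G_{cb}]$ for Lipschitz $F$. Taking $F=\kappa(G)w_c(G\zeta)$, we obtain
\[
\E\big[\kappa(G)\chi_{\Omega'}(G\zeta)\big]=(1-xq_{\rho_i})f_{i-1}-x\sum_{b,c}\E\Big[\frac{\partial\kappa}{\partial G_{cb}}\,\ip{\zeta_b}v\,w_c(G\zeta)\Big].
\]
The derivative of $\kappa$ has modulus at most $1/(2\sqrt{xk})$. It vanishes outside an event of probability at most $e^{-k}$, on which $\|G\|_\infty\le1$. For such $G$, Fact~\ref{fact:gauss} gives $\|w_c(G\zeta)\|_*\le1$. Also $w_c(G\zeta)$ has degree at most $i$ in each of $\zeta$ and $\bar\zeta$. By Lemma~\ref{lem:tools}(ii) and $xk\le1/9$, the last term has norm at most
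\[
xkK\cdot\frac{e^{-k}}{2\sqrt{xk}}\cdot2\sqrt{i+1}\le iKe^{-k}.\qedhere
\]
\end{proof}

\subsection{Identical inputs}
\begin{proof}[Proof of Theorem~\ref{thm:blocks}(a)]
Choose
\[
k=\big\lceil C(L+\sqrt{KL})\big\rceil,\qquad x=\beta^{-2},\qquad\nu=s\beta^2,\qquad n=\big\lceil s(\sqrt K+4\sqrt k)^2\big\rceil .
\]
This $n$ has the stated size. Draw $n'\sim\Poi(\nu)$, abort if $n'>n$, and otherwise run Algorithm~\ref{alg} on $n'$ copies. The Chernoff bound gives $\Pr[n'>n]\le e^{-(\sqrt n-\sqrt\nu)^2}\le e^{-k}$.

First ignore this truncation. Let $\pi_t$ be the law $\Poi(t)$, and let $F_t=\sum_i\pi_t(i)f_i$. By Lemma~\ref{lem:recursion},
\[
\frac{d}{dt}F_t=\sum_i\pi_t(i)(f_{i+1}-f_i)=-xq_\rho F_t+\sum_i\pi_t(i)\eta_{i+1}.
\]
Solving this equation at each $\zeta$, and using $\nu x=s$,
\[
F_\nu=e^{-q_{s\rho}}f_0+\int_0^\nu e^{-(\nu-t)xq_\rho}\sum_i\pi_t(i)\eta_{i+1}\,dt .
\]
The exponential factor does not increase $\|\cdot\|_*$, by Fact~\ref{fact:gauss}. Also $\int_0^\nu\pi_t(i)\,dt=\Pr[n'>i]$. Therefore
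\[
\|F_\nu-e^{-q_{s\rho}}\|_*\le e^{-k}+\E\sum_{i=1}^{n'}\|\eta_i\|_*\le e^{-k}+Kn^2e^{-k}+\E[1-p_{n'}].
\]
Since $\sqrt{n/s}\le\sqrt K+5\sqrt k$, our choice of $k$ satisfies Lemma~\ref{lem:rows}, and so $\E[1-p_{n'}]\le2e^{-k}$. Including the truncation, the total error is at most $(Kn^2+4)e^{-k}$. This is at most $\delta$, because $n\le36sKk$ and $k\ge C\log(2sK/\delta)$.
\end{proof}

\subsection{Populations}
A population cannot be Poissonized in this way, since each $\rho_i$ is available only once. The next lemma controls the second-order terms that remain.

\begin{lemma}[Smoothness from Loss]\label{lem:smooth}
Suppose $x\beta^2\le1/2$. For every $i$, every state $\rho$ and every $A\succeq0$,
\[
\|q_\rho^2\,e^{-q_A}f_i\|_*\le8K^2\tr\big(\rho\,(A+\tfrac12)^{-2}\big).
\]
\end{lemma}
\begin{proof}
By convexity, it suffices to replace $f_i$ by $\chi_\Omega(T^\dagger\zeta)$, where $\|\Omega\|_1\le1$ and $TT^\dagger\preceq I/2$. Let $S=(A+\frac12)^{1/2}\otimes I_K$ and $\sigma=S^{-1}(\rho\otimes I_K)S^{-1}$. Let $\Theta$ have characteristic function $\ip\zeta{\sigma\zeta}^2$. Then
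\[
q_\rho^2\,e^{-q_A}\chi_\Omega(T^\dagger\zeta)=e^{-q_A}\,\chi_{\Omega\otimes\Theta}(T^\dagger\zeta\oplus S\zeta).
\]
Since $TT^\dagger+S^2-I\preceq A\otimes I_K$, Fact~\ref{fact:gauss} applies to the block matrix $(T\ \ S)$, and the norm is at most $\|\Theta\|_1$. By Lemma~\ref{lem:tools}(iii), this is at most $8K^2\big(\tr\rho(A+\frac12)^{-1}\big)^2$. Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}(b)]
Run Algorithm~\ref{alg} with $x=s/n$ and $k=\lfloor n/(32s)\rfloor$. Then $k\ge K$, so $x\beta^2\le16xk\le1/2$. Define $A_i=x\sum_{j>i}\rho_j$ and the hybrids $H_i=e^{-q_{A_i}}f_i$. We have $H_0=e^{-q_{s\bar\rho}}f_0$ and $H_n=f_n$. By Lemma~\ref{lem:recursion} and the identity $e^{-xq}-1+xq=\int_0^x(x-t)q^2e^{-tq}\,dt$,
\[
H_i-H_{i-1}=e^{-q_{A_i}}\eta_i-\int_0^x(x-t)\,q_{\rho_i}^2\,e^{-q_{A_i+t\rho_i}}f_{i-1}\,dt .
\]
By Lemma~\ref{lem:smooth}, the integral has norm at most
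\[
8K^2x\int_0^x\tr\big(\rho_i(A_i+t\rho_i+\tfrac12)^{-2}\big)\,dt=8K^2x\Big(\tr(A_i+\tfrac12)^{-1}-\tr(A_{i-1}+\tfrac12)^{-1}\Big).
\]
These bounds telescope. If $\alpha_j$ are the eigenvalues of $\bar\rho$, their sum is
\[
8K^2x\sum_j\frac{2s\alpha_j}{s\alpha_j+1/2}\le32K^2x\,r_s(\bar\rho).
\]
Consequently
\[
\|f_n-e^{-q_{s\bar\rho}}\|_*\le\frac{32K^2sR}{n}+(1-p_n)+(Kn^2+1)e^{-k}.
\]
We have $n\le64sk$, and so $k\ge\frac C{64}(R+\log(2s/\delta))$. Thus Lemma~\ref{lem:rows} gives $1-p_n\le e^{-k}$, and the right side is at most $\delta$ for large $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unmix}}
We prove the upper bound here and the lower bound in Appendix~\ref{app:unmix}. It remains to reweight a block by its size, which we do by rejection sampling. Let $s=4m/\sqrt\delta$, and choose $t=\bigO(\log(2/\delta))$ with $5(2/3)^t\le\delta/16$. Accept a block of size $N$ with probability $w(N)/t$, where
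\[
w(N)=\min\{N/s,t\}\cdot\mathbf 1[N\ge m],
\]
and output $m$ qudits of the first accepted block.

For an ideal block and $-1\le z<1/s$, we have $\E(1+z)^N=\det(I-sz\bar\rho)^{-1}\le(1-sz)^{-1}$. Taking $z=-1/m$ gives $\Pr[N<m]\le em/s$. Taking $z=1/(2s)$ gives $\Pr[N\ge us]\le2(2/3)^u$. Hence
\[
\Delta:=\E[N/s-w(N)]\le e(m/s)^2+5(2/3)^t\le\delta/4 .
\]
Reweighting by $N/s$ gives $\Scr(\bar\rho)$, and $w(N)\le N/s$. So the state of an accepted block has law within total variation distance $\Delta$ of $\Scr(\bar\rho)$. Each block is accepted with probability $(1-\Delta)/t$. Among $K=\bigO(\log^2(2/\delta))$ blocks, one is therefore accepted except with probability $\delta/4$. Apply Theorem~\ref{thm:blocks}(b) with error $\delta/2$ and with $r_s(\bar\rho)\le4R/\sqrt\delta$. \qed

\section{Building classical shadows}
Fix a pure-state protocol on $m$ copies. Given $K$ blocks of sizes $N_b$, run it on $m$ qudits of each block to obtain estimates $\hat o_b$, and set $\hat o_b=0$ if $N_b<m$. Our estimate is
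\begin{equation}\label{eq:est}
\frac1K\sum_{b=1}^K\frac{N_b}s\,\hat o_b(O),\qquad\text{clipped to }[-1,1].
\end{equation}
We analyze it on ideal blocks. Using Theorem~\ref{thm:blocks} with $\delta=\eps/2$ adds at most $\eps$ to either kind of error. We may assume $R\le m$, and $R=m$ is the case with no promise.

\subsection{Reduction to pure-state shadows}
\begin{proof}[Proof of Theorem~\ref{thm:shadows}, upper bound]
Take $s=m/\eps$ and $K=\lceil3/\eps^2\rceil$. Conditioned on $N_b\ge m$ and on $g_b$, the protocol receives copies of the pure state $\psi_b$. Since $\E N_b=s$,
\[
\E\Big[\frac{N_b}s\,\big|\hat o_b(O)-\bra{\psi_b}O\ket{\psi_b}\big|\Big]\le\eps+\frac ms=2\eps .
\]
The variables $\frac{N_b}s\bra{\psi_b}O\ket{\psi_b}$ are independent, with mean $\tr(O\bar\rho)$ and second moment at most $\E\|g_b\|^4+1/s\le3$. Their average is within $\sqrt{3/K}\le\eps$ of its mean in expectation. The total error is at most $4\eps$. Finally $r_s(\bar\rho)\le R/\eps$, so Theorem~\ref{thm:blocks}(b) needs $\bigO_\eps(m(R+\log m))$ qudits.
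\end{proof}
The lower bound is proved in Appendix~\ref{app:pop}.

\subsection{Learning in any norm}\label{sec:norm}
For uniform error, the average of the $\proj{g_b}$ must converge in $\|\cdot\|_\cC$ after only $\bigO_\eps(m)$ blocks. This is false for a general norm. However, if $m$ copies suffice to learn pure states, then the norm cannot see Gaussian fluctuations whose covariance is much smaller than $1/m$.

\begin{lemma}\label{lem:light}
Suppose some protocol on $m$ copies has uniform error at most $\eps$ on pure states. Let $\sigma\succeq0$ have $\tr\sigma\le1$ and $\|\sigma\|_\infty\le\eps^2/m$, and fix $u\in\ker\sigma$. If $g=u+\sigma^{1/2}z$ with $z\sim\cN(0,I)$, then
\[
\E\big\|\proj g-\proj u-\sigma\big\|_\cC=\bigO(\eps)\,(1+\|u\|^2).
\]
\end{lemma}
\begin{proof}
We may assume $\sigma\ne0$. Let $\{E_y\}$ be the POVM, and define
\[
p_y(g)=\ip{g^{\otimes m}}{E_y\,g^{\otimes m}},\qquad D_y(g)=\sup_{O\in\cC}\big|\ip g{Og}-\|g\|^2\hat o_y(O)\big|.
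\]
Let $S_y$ be the closed set of $z$ for which $D_y(g)\le2\eps\|g\|^2$. By Markov's inequality, $\sum_yp_y\mathbf 1_{S_y}\ge\frac12\sum_yp_y$ at every $z$. So some $y$ satisfies $\E[p_y\mathbf 1_{S_y}]\ge\frac12\E p_y>0$. Fix this $y$.

The function $p_y$ is a nonnegative polynomial of degree at most $2m$ in real Gaussian variables. Hypercontractivity gives $(\E p_y^2)^{1/2}\le e^{2m}\E p_y$ (\cite[Theorem~9.22]{OD14}, which passes to Gaussians by the central limit theorem). By Cauchy--Schwarz, $\Pr[S_y]\ge e^{-4m}/4$. The distance from $z$ to $S_y$ is $1$-Lipschitz and vanishes on $S_y$, so by Gaussian concentration its second moment is $\bigO(m)$.

Thus $g$ is within distance $\Delta=\|\sigma\|_\infty^{1/2}\operatorname{dist}(z,S_y)$ of a vector $g'$ with $D_y(g')\le2\eps\|g'\|^2$, and $\E\Delta^2=\bigO(\eps^2)$. It follows that
\[
\E D_y(g)\le\E\big[2\eps(\|g\|+\Delta)^2+2\Delta(2\|g\|+\Delta)\big]=\bigO(\eps)(1+\|u\|^2).
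\]
Finally, $\E\proj g=\proj u+\sigma$, and
\[
\big\|\proj g-\E\proj g\big\|_\cC\le D_y(g)+\E D_y(g)+\big|\|g\|^2-\E\|g\|^2\big|.
\]
The last term has second moment $\tr(\sigma^2)\le\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Use \eqref{eq:est} with $s=m/\eps^2$ and $K=\lceil R/\eps^4\rceil$. We have $\E|N_b/s-\|g_b\|^2|\le s^{-1/2}\le\eps$. Arguing as before,
\[
\E\sup_{O\in\cC}\Big|\frac{N_b}s\hat o_b(O)-\ip{g_b}{Og_b}\Big|\le3\eps .
\]
Write $\rho=\rho'+\sigma$, where $\sigma$ collects the eigenvalues below $1/s$. Then $\rho'$ has rank $h\le r_s(\rho)\le R/\eps^2$. Let $u_b$ be the component of $g_b$ in the support of $\rho'$. By Lemma~\ref{lem:light}, conditioned on $u_b$, replacing each $\proj{g_b}$ by $\proj{u_b}+\sigma$ costs $\bigO(\eps)$ in expectation. Comparing the trace and Frobenius norms in dimension $h$,
\[
\E\Big\|\frac1K\sum_b\proj{u_b}-\rho'\Big\|_1\le\sqrt{h/K}\,\tr\rho'\le\eps .
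\]
So the uniform error is $\bigO(\eps)$. Theorem~\ref{thm:blocks}(a) supplies the blocks from $\bigO(s(K+L))=\bigO_\eps(m(R+\log m))$ copies.
\end{proof}
Using Theorem~\ref{thm:blocks}(b) in the last step gives $\npop^*(\cC,C\eps)=\bigO_\eps(m^4)$.

\appendix
\section{Unmixing Lower Bound}\label{app:unmix}
We prove the converse in Theorem~\ref{thm:unmix}. Let $P$ be a Haar random projector of rank $r$, and let $\rho=P/r$. We ask how well a measurement of $\rho^{\otimes n}$ can find a unit vector $\varphi$ in the range of $P$.

By Schur's lemma and the hook-content formula,
\[
\E P^{\otimes n}=\sum_\lambda\frac{\dim Q^r_\lambda}{\dim Q^d_\lambda}\,\Pi_\lambda=\sum_\lambda\prod_{\square\in\lambda}\frac{r+c(\square)}{d+c(\square)}\,\Pi_\lambda,
\]
where $c(\square)$ is the content. A box added to $\lambda$ has content at most $\lambda_1$, so its factor is at most $(r+\lambda_1)/d$. Hence
\[
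\E P^{\otimes(n+1)}\preceq\sum_\lambda\frac{r+\lambda_1}d\,\big(\Pi_\lambda\,\E P^{\otimes n}\big)\otimes I .
\]
For any POVM $E(d\varphi)$, it follows that
\begin{equation}\label{eq:overlap}
\E\bra\varphi P\ket\varphi=r^{-n}\int\tr\Big(\big(E(d\varphi)\otimes\proj\varphi\big)\,\E P^{\otimes(n+1)}\Big)\le\frac{r+\E\lambda_1}d,
\end{equation}
where $\lambda$ is the outcome of weak Schur sampling on $\rho^{\otimes n}$.

Now apply the given channel. Test whether its output lies in $\Sym^m(\C^d)$, and if not, replace it by a fixed symmetric state. This operation fixes the target mixture, so the result is still within $1/4$ of it. Its one-qudit marginal $\tau$ therefore satisfies $\tr(P\tau)\ge3/4$. Measure with the POVM proportional to $\proj\varphi^{\otimes m}d\varphi$. By \cite[Lemma~13]{GPS24} and linearity, $\E\proj\varphi=(I+m\tau)/(d+m)$. Since $d\ge2\max\{m,r\}$,
\[
\E\bra\varphi P\ket\varphi-\frac rd\ge\frac{m(3/4-r/d)}{d+m}\ge\frac m{6d}.
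\]
With \eqref{eq:overlap}, this gives $\E\lambda_1\ge m/6$. On the other hand, $\E\lambda_1\le n/r+\bigO(\sqrt n)$ \cite{OW16}. So $n=\Omega(\min\{mr,m^2\})$. \qed

\section{Population Lower Bound}\label{app:pop}
We prove the converse in Theorem~\ref{thm:shadows}. Identical samples produce collisions, while a population can avoid them. This difference was used for classical uniformity testing in \cite{GPSV23}. In our construction, a collision reveals the basis in which to measure.

\paragraph{The Class}
Take a prime $D\ge20M$, put $\gamma=(2D)^{-2M}/100$, and take a prime $D'\ge(D/\gamma)^2$. A space of prime dimension $D$ has $D+1$ mutually unbiased bases, and they form a $2$-design \cite{KR05}. Choose mutually unbiased bases $\{u_{\theta,j}\}_j$ of $\C^D$ and $\{v_{\theta,z}\}_z$ of $\C^{D'}$, both indexed by $\theta\in[D]$. The design property gives
\begin{equation}\label{eq:design}
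\sum_{\theta,j}\tfrac12\proj{u_{\theta,j}}^{\otimes2}\preceq I .
\end{equation}
The qudit is $\C^M\otimes\C^D\otimes\C^{D'}\otimes\C^2$. We call its first two factors the \emph{index} and the \emph{key}. The \emph{$\theta$-basis} consists of the vectors $\ket i\ket{u_{\theta,j}}\ket{v_{\theta,z}}\ket b$, with $b=\pm1$. An observable in $\cC_M$ is specified by $\theta$, by $j_1,\dots,j_M\in[D]$, and by a function $h\colon[M]\times[D']\to\{\pm1\}$. It is diagonal in the $\theta$-basis, with eigenvalue $\mathbf 1[j=j_i]\,h(i,z)\,b$ on the vector $(i,j,z,b)$.

\paragraph{Identical Inputs}
Repeat the following round $\bigO(\eps^{-2}\log(2/\eps))$ times. Measure the indices of $\lceil C\sqrt M/\eps\rceil$ copies. For each index seen at least twice, measure the keys of its first two copies with the POVM \eqref{eq:design}, completed by a null outcome. Add any observed $\theta$ to a list. After the last round, for each listed $\theta$, measure $\lceil\eps^{-2}\rceil$ fresh copies in the $\theta$-basis. This uses $\bigO_\eps(\sqrt M)$ copies in all. Given $O$, output its empirical mean if its $\theta$ is listed, and $0$ otherwise.

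Fix $\rho$ and $O$. Let $\pi_i$ be the probability of index $i$, and let $a_i$ be the overlap of the key with $\proj{u_{\theta,j_i}}$ conditioned on that index. Then $|\tr(O\rho)|\le\sum_i\pi_ia_i$. If this sum is at most $\eps$, either output has expected error at most $\eps$. Otherwise the indices with $a_i\ge\eps/2$ have total probability at least $\eps/2$. By the birthday bound, a round sees one of them twice with probability at least $1/2$. That pair reveals $\theta$ with probability at least $a_i^2/2\ge\eps^2/8$. So $\theta$ is listed with probability at least $1-\eps$, and the error is at most $2\eps$. Rescaling $\eps$ gives $\nmix(\cC_M,\eps)=\bigO_\eps(\sqrt M)$.

\paragraph{Populations}
Let $n\le M$. Draw $\theta$, $j$, $h$, a sign $\sigma$, and $z_1,\dots,z_n$ uniformly. Let the $i$-th input be
\[
\ket i\ket{u_{\theta,j_i}}\ket{v_{\theta,z_i}}\ket{\sigma h(i,z_i)}.
\]
The observable specified by $(\theta,j,h)$ has $\tr(O\bar\rho)=\sigma$. Let $\mathrm{TV}$ be the total variation distance between the laws of the outcome for $\sigma=1$ and $\sigma=-1$, conditioned on $(\theta,j,h)$. The average error of any protocol is at least $1-\E\,\mathrm{TV}$, so it suffices to show that $\E\,\mathrm{TV}\le1/5$.

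The index registers are fixed, so we drop them. Refining the POVM, we may assume its elements are $c_y\proj y$ for unit vectors $y$, with $\sum_yc_y=(2DD')^n$. Let $p_{y,\theta}(j,z,b)$ be the outcome distribution when each qudit of $y$ is measured in the $\theta$-basis. Then
\[
\Pr[y\mid\theta,j,h,\sigma]=\frac{c_y}{(2D')^n}\sum_{z,b}p_{y,\theta}(j,z,b)\prod_{i=1}^n\big(1+\sigma b_ih(i,z_i)\big).
\]
Hence $\E\,\mathrm{TV}$ is a convex combination, over $y$, of the quantities
\begin{equation}\label{eq:tv}
\E_{\theta,h}\sum_{j\in[D]^n}\Big|\sum_{z,b}p_{y,\theta}(j,z,b)\,\Delta_h(z,b)\Big|,\qquad\text{where }\Delta_h(z,b)=\sum_{|S|\text{ odd}}\ \prod_{i\in S}b_ih(i,z_i).
\end{equation}
Note that $\E_h|\Delta_h(z,b)|\le1$, since $\Delta_h$ is half the difference of two nonnegative variables of mean $1$.

Fix $y$. Call a value of $z_i$ \emph{heavy} for $\theta$ if its marginal probability under $p_{y,\theta}$ is at least $\gamma$. For each $i$, at most $D/\gamma$ vectors $v_{\theta,z}$ are heavy, and their pairwise inner products have modulus at most $1/\sqrt{D'}$. By Gershgorin's theorem applied to their Gram matrix, the sum of their projectors has norm at most $2$. Thus $\sum_\theta\Pr_{p_{y,\theta}}[z_i\text{ is heavy}]\le2$. The terms of \eqref{eq:tv} in which some $z_i$ is heavy therefore contribute at most $2n/D\le1/10$.

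For the other terms, fix $\theta$, $j$ and $S$. Their sum has the form $\sum_{z_S}\alpha(z_S)\prod_{i\in S}h(i,z_i)$, where $|\alpha(z_S)|\le\gamma$ and $\sum|\alpha(z_S)|\le1$. The products are orthonormal functions of $h$, so the expected absolute value is at most $\sqrt\gamma$. Summing over $j$ and $S$ gives at most $(2D)^n\sqrt\gamma\le1/10$. So every protocol on at most $M$ qudits has error at least $4/5$ on some population, and $\npop(\cC_M,3/4)>M$. \qed

\end{document}
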